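\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Linear Prediction Can Make Averaging Exponentially Slow Under Heavy Message Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mass-Distribution with Flow-Updating (MDFU) is an averaging protocol that survives message loss at the price of a bias. Its designers proposed to remove the bias by extrapolating lost flows linearly. The resulting heuristic, \defn{MDFU-LP}, converged to the exact average in simulations, even when most messages were lost.

We show that this behavior does not extend to all networks and loss rates. There is a constant $f_0<1$, which we do not compute, such that for every fixed loss rate $f\in[f_0,1)$ there are bounded-degree expanders with the following property. For any inputs bounded away from zero, with probability $1-e^{-\Omega(n)}$, a constant fraction of the $n$ nodes have errors that grow exponentially with time, for $e^{\Omega(n)}$ rounds. Without loss, the same networks converge in $O(\log n)$ rounds. The bound holds even if every node starts with the correct answer. If the inputs carry independent fluctuations $\pm\nu$, for any $\nu>0$, the error remains doubly exponential in $n$, with high probability, in each later round.

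\parhead{Keywords} Distributed averaging, Message loss, Lower bounds, Products of random matrices.
\end{abstract}

\section{Introduction}

A network can average its inputs by letting each node repeatedly hand a share of its estimate to its neighbors. If a message is lost, so is the share that it carries. A standard remedy is to transmit the total of all the shares so far, called the \defn{flow}, so that any message that arrives makes up for the earlier losses. Almeida, Baquero, Farach-Colton, Jesus, and Mosteiro~\cite{MDFU} analyzed such a protocol, MDFU. For small loss rates they showed that loss adds little to the convergence time. However, some shares are always overdue, and the estimates settle below the average.

The same paper proposes a correction. When a message does not arrive, the receiver extends the line through the last two flows that it received on that link. The authors argue informally that the slopes of these lines converge, so that the error of this protocol, MDFU-LP, should tend to zero. Their simulations reach a loss rate of 80\%, and at 60\% the protocol soon catches up with a lossless run. The natural improvement of their theorem would thus be that MDFU-LP converges to the exact average at every fixed loss rate $f<1$, in a time polynomial in the lossless one. We show that this is false.

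\parhead{Our results}
For every fixed $f\in[f_0,1)$, where $f_0<1$ is an absolute constant, we construct arbitrarily large networks of bounded degree and constant conductance with the following property (Theorem~\ref{thm:main}). For any inputs $v_i$, with probability at least $1-e^{-cn}$, in every round $t$ with $t_0\le t\le e^{cn}$, at least $cn$ nodes have error at least
\[
c\,e^{ct}\min_i|v_i| .
\]
The constants $c$, $t_0$ and the degree depend only on $f$. For inputs in $[1,2]$, a constant loss rate therefore raises the convergence time from $O(\log n)$ to $e^{\Omega(n)}$, and the estimates become doubly exponential in $n$. This is the behavior of all but an exponentially small fraction of the runs. Prediction is its cause, since the estimates of MDFU always lie between $0$ and $\sum_i v_i$ for such inputs. If the inputs carry independent two-valued noise, the bound holds for each round without a time limit, with $\min\{t,e^{cn}\}$ in place of $t$ and the size of the noise in place of $\min_i|v_i|$ (Theorem~\ref{thm:dyn}).

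The instability starts in two nodes that predict each other and are weakly tied to a fixed value. They form a slow oscillator, of some frequency $\omega$, with damping $O(\omega^2)$. A slope computed from two messages that arrive close together gives the oscillator a random kick. In the limit $f\to1$ the kicks have infinite variance, and for small $\omega$ they outweigh the damping. We embed this oscillator in a small tree, and let many copies of the tree relay a disturbance from one node to another. The rest of the network has too few degrees of freedom to quiet all the copies at once, so we never need to analyze its feedback.

The constant $f_0$ comes from a limiting argument and may be very close to $1$. The networks are irregular and their degree is large. Our results are therefore consistent with the simulations in~\cite{MDFU}. For fixed inputs we make no claim about the rounds after $e^{cn}$.

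\parhead{Roadmap}
Section~\ref{sec:prelim} gives the model and reviews earlier work. Section~\ref{sec:lp} shows that a small tree running MDFU-LP amplifies disturbances. Section~\ref{sec:net} builds the networks and proves the lower bound, and Section~\ref{sec:dyn} treats fluctuating inputs.

\section{Preliminaries}
\label{sec:prelim}

\parhead{Model}
We use the model of~\cite{MDFU}. The network is a fixed connected undirected graph on $n$ nodes, and $N_i$ is the set of neighbors of $i$. An edge $\{i,j\}$ has weight $w_{ij}=1/(2\max\{|N_i|,|N_j|\})$ and consists of two \defn{links}, $ij$ from $i$ to $j$ and $ji$ from $j$ to $i$. In each round $t=1,2,\dots$, each link \defn{delivers} its message independently with probability $p=1-f$. Nodes do not fail, and arithmetic is exact. The \defn{conductance} $\Phi$ is the minimum of $\sum_{i\in A,j\notin A}w_{ij}/|A|$ over node sets with $0<|A|\le n/2$.

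\parhead{Problem}
Node $i$ has an input $v_i$ and keeps an estimate $e_i(t)$ of the average $\overline v$. For positive inputs, the \defn{convergence time} for accuracy $\xi$ is the first round from which $\max_i|e_i(t)-\overline v|\le\xi\overline v$ always holds.

\parhead{Previous Work}
Flow-Updating is due to Jesus, Baquero, and Almeida~\cite{FU}. The closest work to ours is~\cite{MDFU}, whose arXiv version we follow. For $f=0$, MDFU and MDFU-LP coincide, and Theorem~1 of that paper bounds their convergence time by $2\ln(n/\xi)/\Phi^2$. For $f>0$ it analyzes only MDFU. We know of no published convergence theorem or counterexample for MDFU-LP with $f>0$.

Other protocols do compute the exact average under loss. Hadjicostis, Vaidya, and Dom\'inguez-Garc\'ia~\cite{HVD} divide two iterations that both use running sums. Its rate was studied by Su~\cite{Su} and, through Lyapunov exponents, by Gerencs\'er and Szemer\'edi~\cite{GS}. These analyses use products of nonnegative matrices, and extrapolation introduces negative coefficients. Donato Ridgley, Freeman, and Lynch~\cite{RFL} extrapolate linearly growing messages in distributed optimization. They take the slope from the receiver's own estimate, so our bound does not apply to their rule. Exponential convergence times are known for the equal-neighbor rule on certain directed networks, see~\cite{CFN}. There the lossless iteration is already slow, whereas ours is fast.

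We borrow several techniques. The expansion in Lemma~\ref{lem:pair} follows the weak-noise analysis of random oscillators~\cite{APW,PF}. That growing moments of a random matrix product yield power-law tails, as in Lemma~\ref{lem:channel}, is an idea of Kesten~\cite{Kesten}. The union bound in Lemma~\ref{lem:group} is the sample compression argument~\cite{LW}, in the form used for random convex programs~\cite{CC}. We prove the versions that we need.

\section{MDFU-LP}
\label{sec:lp}

We restate Algorithm~2 of~\cite{MDFU}, dividing flows and velocities by the edge weight. Node $j$ sends its running sum $y_j(t)$ in round $t$. For the link $ji$, node $i$ stores a \defn{value} $q_{ji}$, which is its prediction of $y_j$, and a \defn{slope} $s_{ji}$. All of these are zero in round $0$, which counts as a delivery on every link. The \defn{surprise} of the link in round $t$ is
\[
\delta_{ji}(t)=y_j(t)-q_{ji}(t-1)-s_{ji}(t-1).
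\]
Let the \defn{gap} $G$ be the time since its previous delivery. In round $t$ the link is updated by
\begin{equation}\label{eq:link}
(q,s)\leftarrow
\begin{cases}
(y_j(t),\ s+\delta_{ji}(t)/G)&\text{if it delivers,}\\
(q+s,\ s)&\text{otherwise.}
\end{cases}
\end{equation}
For $t\ge0$ the nodes compute
\begin{equation}\label{eq:node}
e_i(t)=v_i+\sum_{j\in N_i}w_{ij}\bigl(q_{ji}(t)-y_i(t)\bigr),\qquad y_i(t+1)=y_i(t)+e_i(t).
\end{equation}
Write $\nabla^2y(t)=y(t)-2y(t-1)+y(t-2)$. Two facts follow at once.
\begin{itemize}
\item[(F1)] The surprises of round $t$ are determined by the earlier rounds. A delivery on $ji$ in round $t$ adds $w_{ij}\delta_{ji}(t)$ to $e_i(t)$, compared with a loss.
\item[(F2)] If $ji$ delivers in rounds $t-2$ and $t-1$, then $\delta_{ji}(t)=\nabla^2y_j(t)=e_j(t-1)-e_j(t-2)$.
\end{itemize}

\subsection{Amplification in the Limit $f\to1$}

When deliveries are rare, the running sum of a node has time to settle near a weighted mean of its incoming values. This suggests the following object, which we relate to the protocol in Section~\ref{sec:disc}.

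An \defn{ideal system} is given by a square matrix $B$ indexed by a finite set of links. The links deliver at the points of independent Poisson processes of rate $1$. The state $x$ has a component $x_\ell=(q_\ell,s_\ell)$ for each link. Between deliveries, $q_\ell$ moves with velocity $s_\ell$. The \defn{source} of $\ell$ is $z=\sum_{\ell'}B_{\ell\ell'}q_{\ell'}$, and a delivery on $\ell$ with gap $G$ replaces $x_\ell$ by $(z,\,s_\ell+(z-q_\ell)/G)$. At time $0$ each link has an \defn{age} in $[0,\infty]$, which counts towards its first gap. The state at time $T$ is $M_Tx$, for a random matrix $M_T$ that depends on the ages. We measure states by the subadditive function
\[
\sz x=\sum_\ell|x_\ell|^{1/4}.
\]

A schedule of deliveries on $[0,T]$ is \defn{$\eta$-separated} if the delivery times, $0$, and $T$ are pairwise at least $\eta$ apart. It then has at most $T/\eta$ deliveries, and all gaps are at least $\eta$. Hence $M_T$ is bounded and continuous in $B$, uniformly over such schedules and over the ages. We write $\E[Y;S]$ for $\E[Y\mathbf 1_S]$.

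\begin{definition}
An ideal system is \defn{amplifying} if there are $T,\eta>0$, $\lambda>1$, a set $S$ of $\eta$-separated schedules on $[0,T]$, and a function $\psi(x)=\sum_\ell\alpha_\ell|x_\ell|^{1/4}$ with real coefficients, at least one of them positive, such that for all states and ages
\begin{equation}\label{eq:amp}
\E[\psi(M_Tx);S]\ge\lambda\psi(x)+\sz x .
\end{equation}
\end{definition}

The first lemma concerns the two links of a single edge, with one end pulled weakly towards zero.

\begin{lemma}\label{lem:pair}
For all $\rho<1$ close enough to $1$, the system $\left(\begin{smallmatrix}0&1\\ \rho&0\end{smallmatrix}\right)$ is amplifying.
\end{lemma}

\begin{proof}
Let $\varrho=\sqrt\rho$ and $\omega=\sqrt{1-\rho}$. Rescaling a component does not affect whether a system is amplifying. After dividing $x_2$ by $\varrho$, the source of each link is $\varrho$ times the value of the other. The constants in $O(\cdot)$ below are absolute.

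\step{A recurrence}
Let the $j$th delivery occur on link $\ell\in\{1,2\}$, its \emph{label}, with gap $G_j$, a time $\tau_j$ after the previous delivery on either link. The labels are uniform, the $\tau_j$ are exponential with rate $2$, and all are independent. Let $\ell'$ be the other link and $Q_j$ its value at this moment. Just after the delivery, $q_\ell=\varrho Q_j$ and $q_{\ell'}=Q_j$. With $\sigma_\ell=s_\ell/\omega$ and $\gamma_j=\tau_j/G_j\le1$, it follows that for $j\ge2$
\begin{equation}\label{eq:rec}
Q_j=\varrho_jQ_{j-1}+\omega\tau_j\sigma_{\ell'},\qquad
\sigma_\ell\leftarrow(1-\gamma_j)\sigma_\ell+\gamma_j\varrho\,\sigma_{\ell'}-\omega\chi_jQ_{j-1}.
\end{equation}
If the label repeats the previous one, then $\varrho_j=\gamma_j=1$ and $\chi_j=0$. Otherwise $\varrho_j=\varrho$ and $\chi_j=1/G_j\le1/(\tau_{j-1}+\tau_j)$.

\step{Segments}
A \emph{cut} is a delivery with label $1$ that is followed by labels $2,2$. A \emph{segment} consists of the deliveries after one cut, up to and including the next. Successive segments, with their labels and times $\tau_j$, are independent and identically distributed. The slope $\sigma_2$ computed in the first step of a segment is overwritten in the second without being used. So we may set $\gamma_j=1$ and $\chi_j=0$ in the first step. The pair $(Q,\sigma_1)$ at the end of a segment is then a linear function of the pair at its start, and this function depends only on the segment.

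Let a segment have $J$ deliveries and duration $U$, and put $R=J+U$ and $K=\sum_j\chi_j$. The variable $R$ has all moments. Since $\tau_{j-1}+\tau_j$ has density $4ue^{-2u}$, we have $\Prob(K>u\mid J)\le2J^3/u^2$. Together with H\"older's inequality this gives
\begin{equation}\label{eq:tail}
\Prob(R+K>u)=O(u^{-2}),\qquad \E[R(R+K)]<\infty .
\end{equation}
Call the segment \emph{good} if $\omega(R+K)\le c_0$, for a small absolute constant $c_0\le1$. This has probability $1-O(\omega^2)$.

\step{The effect of a good segment}
Suppose that it starts from $(Q,\sigma)$ with $|Q|,|\sigma|\le1$. Step $j$ multiplies the largest absolute value of the three variables in~\eqref{eq:rec} by at most $1+\omega(\tau_j+\chi_j)$, so all remain at most $e$. As $1-\varrho\le\omega^2$, throughout the segment $Q_j=Q+O(\omega R)$, and both slopes are $\sigma+O(\omega^2R+\omega K)$. Substituting this into~\eqref{eq:rec}, the segment ends at
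\begin{equation}\label{eq:seg}
(Q+\omega U\sigma,\ \ \sigma-\omega VQ)+O\bigl(\omega^2R(1+K)\bigr).
\end{equation}
Here $V=\sum_j\pi_j\chi_j$, where $\pi_j\in[0,1]$ is the weight with which a change of slope in step $j$ reaches the final $\sigma_1$ through the later convex combinations $(1-\gamma)\sigma_\ell+\gamma\sigma_{\ell'}$. Thus $V\le K$, $V$ does not depend on $\omega$, and $\pi_J=1$. With positive probability the labels are $2,2,1,2,1$, and then $V\ge1/(\tau_4+\tau_5)$. As $\int_0^1u^{-2}\,u\,du$ diverges,
\[
0<\E V<\infty,\qquad \E V^2=\infty .
\]

\step{Growth per segment}
Let $\kappa=\sqrt{\E U/\E V}$, $\mu=\sqrt{\E U\,\E V}$, and $Z=Q+\iu\kappa\sigma=|Z|e^{\iu\phi}$. By~\eqref{eq:seg}, a good segment maps $Z\ne0$ to $Z'=Z(1+\zeta)$, where
\[
\zeta=\omega\bigl(\kappa^{-1}U\sin\phi-\iu\kappa V\cos\phi\bigr)e^{-\iu\phi}+O\bigl(\omega^2R(1+K)\bigr).
\]
In particular $\zeta=O(\omega(R+K))$, and we choose $c_0$ so that $|\zeta|\le1/2$. Write $\E'[\cdot]=\E[\,\cdot\,;\text{good}]$ and $\Sigma=\kappa^2\E'V^2$. As $\omega\to0$ we have $\Sigma\to\infty$, and $\Sigma=O(\ln(1/\omega))$ by~\eqref{eq:tail}. Also by~\eqref{eq:tail}, the restriction to good segments changes $\E U$ and $\E V$ by $O(\omega)$, and
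\begin{align*}
\E'\zeta&=-\iu\omega\mu+O(\omega^2),&
\E'\zeta^2&=-\omega^2\Sigma\cos^2\!\phi\;e^{-2\iu\phi}+O(\omega^2),\\
\E'|\zeta|^2&=O(\omega^2\ln(1/\omega)),&
\E'|\zeta|^3&=O(\omega^2).
\end{align*}
The real part of $\ln(1+\zeta)=\zeta-\zeta^2/2+O(|\zeta|^3)$ now gives
\[
\E'\ln|Z'/Z|=\frac{\omega^2\Sigma}{8}\,(1+2\cos2\phi+\cos4\phi)+O(\omega^2).
\]
The imaginary part shows that, under $\E'$, the increment of $\phi$ has mean $-\omega\mu+O(\omega^2\ln(1/\omega))$ and second moment $O(\omega^2\ln(1/\omega))$. To cancel the cosines, define
\[
\Lambda(Z)=\ln|Z|+\frac{\omega\Sigma}{8\mu}\Bigl(\sin2\phi+\frac14\sin4\phi\Bigr)=\ln|Z|+O(1).
\]
By Taylor's formula, $\E'[\Lambda(Z')-\Lambda(Z)]=\omega^2\Sigma/8+O(\omega^2)$. Using $e^u\ge1+u$,
\[
\E'e^{(\Lambda(Z')-\Lambda(Z))/4}\ge1+\omega^2\bigl(\Sigma/32-O(1)\bigr).
\]
For all small $\omega$, this is at least some $\lambda_0>1$ that is independent of $Z$. Fix such an $\omega$. From here on, constants may depend on it.

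\step{Growth over a fixed time}
If the labels begin $1,1,2,2$, then at the first cut the line stored on link $1$ is $\varrho$ times the initial line of link $2$. If they begin $2,2,1,1,2,2$, it is $\varrho^2$ times the initial line of link $1$. So, whatever the initial state $x\neq0$ and the ages, with probability bounded below the first cut occurs before time $1$ and has $|Z_0|\ge c|x|$. Condition on such a beginning.

Let $Z_r$ be the value after $r$ segments. Let $W_r=\lambda_0^{-r}e^{\Lambda(Z_r)/4}$ if all of them are good, and $W_r=0$ otherwise. This is a submartingale. Stop it at the first segment $r^*$ that ends after time $T>1$. We have $W_r\le C2^rW_0$, and $r^*$ is at most the number of deliveries in $[0,T]$, which has all exponential moments. Hence $\E W_{r^*}\ge W_0$.

A good segment lasts at most $1/\omega$. So if $W_{r^*}\ne0$, then $r^*\ge\omega(T-1)$. In that case also $|Z_{r^*}|\le C|M_Tx|$, because the variables of~\eqref{eq:rec} at the last delivery before $T$ are at most a constant times $|M_Tx|$, and they grow by a factor of at most $e$ until the cut. Removing the conditioning,
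\[
\E\sz{M_Tx}\ge c\,\lambda_0^{\omega(T-1)}\sz x\ge4\sz x
\]
for a large fixed $T$.

Finally, let $S_\eta$ be the set of all $\eta$-separated schedules. The function $\E[\sz{M_Tx};S_\eta]$ is continuous on the compact set of states with $\sz x=1$ and ages in $[0,\infty]^2$. As $\eta\to0$ it increases to a limit of at least $4$. By compactness it exceeds $3$ everywhere for some $\eta$. This is~\eqref{eq:amp} with $\psi(x)=\sz x$ and $\lambda=2$.
\qed
\end{proof}

Next we show that amplification survives small perturbations and the addition of links that interact with the system in one direction only.

\begin{lemma}\label{lem:closure}
Let $B$ be amplifying.
\begin{itemize}
\item[(a)] Every matrix close enough to $B$ is amplifying.
\item[(b)] Let $B'$ be $(0)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then every \defn{upstream extension} $\left(\begin{smallmatrix}B&*\\0&B'\end{smallmatrix}\right)$ and every \defn{downstream extension} $\left(\begin{smallmatrix}B&0\\ {*}&B'\end{smallmatrix}\right)$ is amplifying.
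\end{itemize}
\end{lemma}

\begin{proof}
(a) A small change in $B$ changes $\psi(M_Tx)$ by at most $\sz x/2$ on $S$. Replace $\psi$ by $2\psi$.

(b) Let the system $B'$ start from $x'$ and have its first delivery at time $\tau$. After it, the slopes are $O((1+1/\tau)|x'|)$. Each later slope is zero if $B'=(0)$. Otherwise it is a convex combination of earlier slopes, by the computation of~\eqref{eq:rec} with $\varrho=1$. No delivery increases the largest absolute value of the $q_\ell$. As $\E\tau^{-1/4}<\infty$, the matrix $M'_t$ of this system satisfies $\E\sz{M'_tx'}\le C(1+t)\sz{x'}$ for all times $t$ and all ages.

Choose $r$ with $\lambda^{r-1}\ge3$ and $C(1+rT)\le\lambda^r-1$, and write $M=M_{rT}$, $M'=M'_{rT}$. Let $S^r$ be the event that each of $r$ consecutive intervals of length $T$ has its schedule in $S$. Iterating~\eqref{eq:amp} gives $\E[\psi(Mx);S^r]\ge\lambda^r\psi(x)+3\sz x$. Let $S'\subseteq S^r$ require in addition that the joint schedule of the old and new links be $\eta'$-separated. Since $M$ is bounded on $S^r$, for small $\eta'$ we have
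\[
\E[\psi(Mx);S']\ge\lambda^r\psi(x)+2\sz x,\qquad \E[\sz{M'x'};S']\le(\lambda^r-1)\sz{x'} .
\]

An upstream extension maps $(x,x')$ to $(Mx+Jx',M'x')$, with $J$ bounded on $S'$. So $\psi(Mx+Jx')\ge\psi(Mx)-K\sz{x'}$ for a constant $K$. Then $\psi(x)-(K+1)\sz{x'}$ satisfies~\eqref{eq:amp} with $\lambda^r$ and $S'$.

A downstream extension maps $(x,x')$ to $(Mx,M'x'+Jx)$, with $\sz{Jx}\le K\sz x$ on $S'$ for a constant $K\ge1$. Then $K\psi(x)-\sz{x'}$ satisfies~\eqref{eq:amp} with $\lambda^r$ and $S'$.
\qed
\end{proof}

\parhead{The block}
The \defn{block} $H$ is a tree with a center $o$ and $L+1$ legs of length two. One leg is $o,a,b$, and the others are $o,c_l,c'_l$ for $1\le l\le L$. In the final network, further edges will raise the degrees to
\begin{equation}\label{eq:deg}
|N_b|=|N_{c'_l}|=3,\qquad|N_{c_l}|=4,\qquad|N_a|=D,\qquad|N_o|=kD,
\end{equation}
where $k$, $L$ and $D\ge L+4$ are positive integers. Accordingly, $w_{ab}=1/(2D)$, $w_{c_lc'_l}=1/8$, and the edges of $H$ at $o$ have weight $1/(2kD)$. Let $W_i=\sum_jw_{ij}$ and $\overline z_i=\sum_jw_{ij}q_{ji}/W_i$, with sums over the neighbors of $i$ in $H$. That is, with $\beta=4/(kD+4)$,
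\begin{gather*}
\overline z_b=q_{ab},\qquad \overline z_a=\frac{kq_{ba}+q_{oa}}{k+1},\qquad
\overline z_o=\frac{q_{ao}+\sum_lq_{c_lo}}{L+1},\\
\overline z_{c'_l}=q_{c_lc'_l},\qquad \overline z_{c_l}=(1-\beta)q_{c'_lc_l}+\beta q_{oc_l}.
\end{gather*}
In the ideal system of $H$, each link $ij$ has source $\overline z_i$.

\begin{lemma}\label{lem:block}
There are $k,L,D$ for which the ideal system of $H$ is amplifying.
\end{lemma}

\begin{proof}
Choose $k$ so that Lemma~\ref{lem:pair} holds for $\rho=k/(k+1)$. This covers the links $ba$ and $ab$. We add the others with Lemma~\ref{lem:closure}. Add $oa$ upstream, with source zero, and then $ao$ downstream. For large $L$, part~(a) lets us change the source of $oa$ to $q_{ao}/(L+1)$. Fix $L$. Add each $c_lo$ upstream, with source zero. Add each pair $c_lc'_l,c'_lc_l$ upstream, so that the source of $c_lo$ becomes $q_{c'_lc_l}$. Add each $oc_l$ downstream. The result is the ideal system of $H$ with $\beta=0$. Only $\beta$ depends on $D$, so part~(a) gives the claim for large $D$.
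\qed
\end{proof}

\subsection{Amplification for $f<1$}
\label{sec:disc}

Fix $H$ as in Lemma~\ref{lem:block}. Consider a copy of $H$ in a larger network, and two runs with the same inputs and the same deliveries inside the copy. By~\eqref{eq:node}, the difference $z$ of their running sums satisfies
\begin{equation}\label{eq:resp}
z_i(t+1)=(1-W_i-\epsilon_i)z_i(t)+W_i\overline z_i(t)+F_i(t),\qquad i\in H,
\end{equation}
where the links follow~\eqref{eq:link} with $z$ in place of $y$. The \defn{leak} $\epsilon_i$ is the total weight of the edges from $i$ to the outside. The \defn{forcing} $F_i(t)$ is the weighted difference of the values on the links that enter $i$ from outside. The \defn{response} to an impulse at node $i$ in round $r$ is the solution that starts from zero, with $F_i(r)=1$ and no other forcing.

A \defn{channel} with gain $g$, lag $\tau\ge1$, probability $\pi$ and lead $t_0$ is a pair of nodes $i,j\in H$ with the following property. For every $r>t_0$, given any deliveries up to round $r-t_0$, the response to an impulse at $i$ in round $r$ has $|\nabla^2z_j(r+\tau)|\ge g$ with probability at least $\pi$. Taking $i=j$ gives the \defn{trivial channel}, with $g=\tau=\pi=1$ and any lead. The next lemma provides channels whose probability decays slowly with the gain.

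\begin{lemma}\label{lem:channel}
There is $f_0\in[1/2,1)$ such that for every $f\in[f_0,1)$ there are $\epsilon_0>0$, $t_0\ge3$ and $g_0$ with the following property. If all leaks are at most $\epsilon_0$ and $g\ge g_0$, then there is a channel with gain $g$, lag at most $\ln^2g$, probability $g^{-1/3}$ and lead $t_0$.
\end{lemma}

\begin{proof}
Take $T,\eta,\lambda,S,\psi$ from Lemma~\ref{lem:block}, and let $h=-\ln f$.

\step{Comparison with the ideal system}
An \emph{epoch} consists of $\lfloor T/h\rfloor$ rounds. For each epoch draw a fresh Poisson schedule on $[0,T]$, and let a link deliver in the $t$th round of the epoch if it has a point in $((t-1)h,th]$. This gives the deliveries their correct distribution. Describe the state at the end of round $t$ by $X=(x,\theta)$, where $x_\ell=(q_\ell(t),s_\ell(t)/h)$ and $\theta_i=z_i(t+1)-\overline z_i(t)$. The ideal ages are $h$ times the numbers of rounds since the last deliveries.

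Suppose that there are no leaks and no forcing, and that the schedule is in $S$. We claim that the epoch maps $X$ to $X'=(M_Tx,0)+o(|X|)$ as $h\to0$, uniformly in the schedule and the ages. In a round without deliveries, $x$ makes its ideal motion for time $h$, and $\theta_i$ becomes $(1-W_i)\theta_i+O(h|x|)$, where $0<W_i\le1/2$. Each delivery, and the end of the epoch, is preceded by at least $\eta/h-3$ such rounds, after which $\theta=o(|X|)$. The delivered number therefore differs from the ideal source by $o(|X|)$. Moreover, $h$ times the gap differs by at most $h$ from the ideal gap, which is at least $\eta$. Each delivery multiplies $|X|$ by at most a constant, so the claim follows by induction over the at most $T/\eta$ deliveries.

Put $\Psi(X)=\psi(x)-\sum_i|\theta_i|^{1/4}$. The right side of~\eqref{eq:amp} is at least $\lambda\Psi(X)+\sz x+\sum_i|\theta_i|^{1/4}$. For all small $h$, half of this margin absorbs the error in the claim, and this defines $f_0$. For fixed $h$, the map of an epoch is continuous in the leaks, uniformly in the deliveries and the ages. So the other half absorbs leaks up to some $\epsilon_0>0$. We obtain
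\[
\E[\Psi(X');S]\ge\lambda\Psi(X),\qquad |X'|\le C|X| .
\]
From here on, constants depend on $f$, but not on $g$ or the leaks.

\step{A tail bound}
Fix $X_0$ with $\Psi(X_0)>0$, and let $\Gamma=g\ln^4g>|X_0|$. Let $X_r$ be the state after $r$ epochs, replaced by zero once an epoch has its schedule outside $S$. Then $\lambda^{-r}\Psi(X_r)$ is a submartingale. Stopping it when $|X_r|$ first reaches $\Gamma$ gives
\[
\Psi(X_0)\le C\Gamma^{1/4}\Bigl(\Prob\bigl(\max_{r'\le r}|X_{r'}|\ge\Gamma\bigr)+\lambda^{-r}\Bigr).
\]
Hence, with probability $\Omega(\Gamma^{-1/4})$, the state reaches norm $\Gamma$ within $O(\ln\Gamma)$ rounds.

\step{Reduction to one impulse}
Let $t_1$ be twice the number of links of $H$. Consider the following pattern on $t_1+1$ consecutive rounds, numbered from $0$. In round $0$ all links deliver. In each other round exactly one link delivers, and each link does so twice. The pattern has constant probability, and it makes the earlier deliveries irrelevant to a solution that is zero up to round $0$.

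By forcing in these rounds we can prescribe $z(1),\dots,z(t_1+1)$ freely. At the end of round $t_1$, the state of each link is determined by two samples that no other link uses, and $\theta$ is then determined by $z(t_1+1)$. So some bounded forcing reaches $X_0$. The resulting solution is a combination of $O(1)$ impulse responses, with bounded coefficients.

Over $O(\ln\Gamma)$ rounds from the zero state, $|X|=O(\ln\Gamma)\max|z|$ and $\max|z|=O(\ln^2\Gamma)\max|\nabla^2z|$. Therefore, if $|X|$ reaches $\Gamma$, one of these responses has a second difference of size $\Omega(\Gamma/\ln^3\Gamma)\ge g$. There are $O(\ln\Gamma)$ choices for the nodes and rounds of the impulse and of this second difference. One choice succeeds, together with the pattern, with probability $\Omega(\Gamma^{-1/4}/\ln\Gamma)\ge g^{-1/3}$. It is a channel with lead $t_0=t_1+1$ and lag $O(\ln\Gamma)\le\ln^2g$.
\qed
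\end{proof}

\section{Convergence Time of MDFU-LP on Expanders}
\label{sec:net}

Fix $f\in[f_0,1)$, so that $p\le1/2$, and take $t_0$ from Lemma~\ref{lem:channel}.

\parhead{The network}
Fix $d\ge64/p$ such that $d-1$ is a prime congruent to $1$ modulo $4$. For infinitely many $m$ there is a $d$-regular graph on $m$ vertices whose eigenvalues, other than the largest, have absolute value at most $2\sqrt{d-1}$~\cite{LPS}. We call it the \defn{frame}, and its vertices \defn{terminals}. By the expander mixing lemma~\cite{HLW}, for any sets $I,I'$ of terminals, the number of adjacent pairs in $I\times I'$ is within $2\sqrt{d|I||I'|}$ of $d|I||I'|/m$. This has two consequences.
\begin{itemize}
\item[(E1)] If $|I|\ge pm/8$, then at least $m/2$ terminals have a neighbor in $I$.
\item[(E2)] If $|I|\le m/2$, then at least $d|I|/4$ edges leave $I$.
\end{itemize}

The network contains the terminals, but not the edges of the frame. For each ordered pair $(u,u')$ of adjacent terminals it contains a \defn{group} of $N$ copies of $H$, where $N$ is a large constant. Every node of every copy is joined to both $u$ and $u'$. The group also has $D-4$ \defn{pads}, which are nodes joined to all its copies of $a$, and $kD-L-3$ pads joined to all its copies of $o$.

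The degrees are as in~\eqref{eq:deg}. Pads have degree $N$, and terminals have the maximum degree $\Delta=2dN(2L+3)$. Edges at terminals have weight $w=1/(2\Delta)$. All leaks are at most $kD/(2N)$. So for large $N$, Lemma~\ref{lem:channel} gives a \defn{main channel} with gain $g=16/w^2=\Theta(N^2)$, lag $O(\ln^2N)$ and probability $\Omega(N^{-2/3})$. The choice of $N$ will depend only on $f$, so that $n=\Theta(m)$.

The conductance is $\Omega(1)$. To see this, let $b_0$ edges leave a node set $A$. Complementing $A$ if necessary, assume that it contains at most half of the terminals. The groups, each taken with its two terminals, are connected and edge-disjoint, so $A$ splits at most $b_0$ of them. By~(E2), $A$ contains $O(b_0)$ terminals. Every node of $A$ lies in a split group or in a group whose terminals are in $A$. Hence $|A|=O(b_0)$, and all weights are at least $w$.

\parhead{Passing a disturbance through a group}
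The terminals and pads react to the copies in a way that we do not control. We therefore prove a statement that holds simultaneously for everything they could send.

\begin{lemma}\label{lem:group}
The following holds for all large $N$. Let $g,\tau$ be the gain and lag of the main or the trivial channel. Fix $r>t_0$ and $A>0$, and condition on the deliveries up to round $r-t_0$. There are independent \defn{failure} events, one per group and each of probability at most $1/(8d)$, with this property. If the group $(u,u')$ does not fail and $|\nabla^2y_u(r)|\ge A$, then some link into $u'$ has $|\delta(r+\tau)|>gwA/4$.
\end{lemma}

\begin{proof}
Let $i,j$ be the nodes of the channel, $\pi$ its probability, and $t=r+\tau$. Let $Y\in\mathbb R^J$ list hypothetical running sums for $u$, $u'$ and the pads of the group in rounds $r-t_0+1,\dots,t$. Here $J=O(\ln^2N)$. Run each copy with its actual deliveries, but with these nodes sending $Y$. The surprise $\delta_{ju'}(t)$ of the $l$th copy is then an affine function $\delta_l(Y)$. Put
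\[
K_l=\{Y:|\delta_l(Y)|\le gwA/4\},\qquad K^\pm=\{Y:\pm\nabla^2Y_u(r)\ge A\}.
\]
The sets $K_l$ are closed and convex. Each depends only on the links with an end in its copy, so they are independent over all copies of all groups. We say that the group fails if $K_1\cap\dots\cap K_N$ meets $K^+$ or $K^-$. Taking for $Y$ the true running sums gives the stated property. It remains to bound the probability of failure.

First fix $Y\in K^\pm$ and a copy $l$. With probability at least $p^6\pi$, the channel attains its gain in this copy, the link $ui$ delivers in rounds $r-2,r-1,r+1,r+2$, and the link $ju'$ delivers in rounds $t-2,t-1$. This event does not involve the message on $ui$ in round $r$. Given all other deliveries, compare the two outcomes of that message. By~(F2), they differ by $\nabla^2Y_u(r)$ in $q_{ui}(r)$. They agree on $q_{ui}$ in all other rounds, because the next two messages arrive. The difference of the runs in the copy is thus $w\nabla^2Y_u(r)$ times the response to an impulse at $i$ in round $r$. By~(F2) again, the two values of $\delta_l(Y)$ differ by at least $gwA$. At least one outcome has $Y\notin K_l$, and each has probability at least $p$. Hence
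\begin{equation}\label{eq:miss}
\Prob(Y\in K_l)\le1-p^7\pi .
\end{equation}

Now suppose that $K^+\cap K_1\cap\dots\cap K_N$ is nonempty, and let $Y^*$ be its point of least norm. The convex sets $K^+\cap\{|Y|<|Y^*|\}$, $K_1,\dots,K_N$ have no common point. By Helly's theorem, some $J+1$ or fewer of them have none. These must include the first set, since the others contain $Y^*$. So for some index set $I$ with $|I|\le J$, the point $Y^*$ is the point of least norm of $K^+\cap\bigcap_{l\in I}K_l$. For fixed $I$, that point is independent of the other copies, and~\eqref{eq:miss} applies to each of them. The same holds for $K^-$. By a union bound over $I$, the probability of failure is at most
\[
2(N+1)^J(1-p^7\pi)^{N-J}\le\exp\bigl(O(\ln^3N)-\Omega(N^{1/3})\bigr),
\]
which is below $1/(8d)$ for large $N$.
\qed
\end{proof}

\parhead{Keeping the disturbance alive}
Round $t$ is \defn{$A$-primed} if at least $m/4$ terminals have an incoming link with $w|\delta(t)|\ge2A$. It is \defn{$A$-active} if at least $pm/8$ terminals $u$ have $|e_u(t)-e_u(t-1)|\ge A$. It is \defn{$A$-wrong} if at least $pm/8$ terminals have $|e_u(t)-\overline v|\ge A$.

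\begin{lemma}\label{lem:relay}
Let $t\ge t_0$ and $A>0$.
\begin{itemize}
\item[(a)] The probability that round $t$ is $A$-primed, but not both $A$-active and $A$-wrong, is at most $2e^{-pm/32}$.
\item[(b)] For either channel, the probability that round $t$ is $A$-active, but round $t+1+\tau$ is not $(gw^2A/8)$-primed, is at most $e^{-m/24}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on the rounds before $t$, which determine whether $t$ is primed. The estimates $e_u(t)$ of different terminals are then independent. Let $u$ have an incoming link with $w|\delta(t)|\ge2A$. By~(F1), the two outcomes on that link give values of $e_u(t)$ that are at least $2A$ apart. So $e_u(t)$ is at distance at least $A$ from any given number with probability at least $p$. Apply this to $e_u(t-1)$ and to $\overline v$. In each case the expected number of such terminals is at least $pm/4$, and Chernoff's bound gives the claim.

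(b) Apply Lemma~\ref{lem:group} with $r=t+1$, noting that $\nabla^2y_u(r)=e_u(t)-e_u(t-1)$. Of the $dm$ groups, at most $m/8$ fail in expectation. By Chernoff's bound, at most $m/4$ fail, except with probability $e^{-m/24}$. If round $t$ is $A$-active, then by~(E1) at least $m/2$ terminals $u'$ have a group $(u,u')$ with $|\nabla^2y_u(r)|\ge A$. For at least $m/4$ of them that group does not fail, and so some incoming link has $w|\delta(r+\tau)|>gw^2A/4$.
\qed
\end{proof}

These lemmas yield the lower bound.

\begin{theorem}\label{thm:main}
There is $f_0<1$ such that for every $f\in[f_0,1)$ there are constants $c>0$, $\Delta$, $t_0$, and arbitrarily large networks of maximum degree $\Delta$ and conductance at least $c$, with the following property. Run MDFU-LP with loss rate $f$ on any inputs, and let $\nu=\min_i|v_i|$. With probability at least $1-e^{-cn}$, in every round $t$ with $t_0\le t\le e^{cn}$, at least $cn$ nodes $i$ satisfy
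\[
|e_i(t)-\overline v|\ge c\,\nu\,e^{ct}.
\]
In particular, for inputs in $[1,2]$ and any $0<\xi<1$, the convergence time is $e^{\Omega(n)}$ with this probability, whereas it is $O(\ln(n/\xi))$ on the same networks without loss.
\end{theorem}

\begin{proof}
Assume $\nu>0$, and let $t'\in\{t_0,t_0+1\}$. Consider a copy of $b$ in a group $(u,u')$. With probability at least $f^{4t_0}$, neither its three incoming links nor the link $bu'$ deliver before round $t'$. In that case~\eqref{eq:node} gives $y_b(t')=v_b\sum_{0\le r<t'}(1-W_b-\epsilon_b)^r$, and so $|\delta_{bu'}(t')|=|y_b(t')|\ge\nu$. These events are independent over the copies, and $t_0$ does not depend on $N$. So for large $N$, each terminal $u'$ independently has such a copy with probability at least $1/2$. By Chernoff's bound, round $t'$ is $(w\nu/2)$-primed, except with probability $e^{-m/16}$.

Let $P$ be one more than the lag of the main channel. By Lemma~\ref{lem:relay}, we can pass from an $A$-primed round to a $2A$-primed round $P$ rounds later. With the trivial channel, we can pass to a $(w^2A/8)$-primed round two rounds later. Each step fails with probability at most $3e^{-pm/32}$.

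Every $t\ge t_0$ can be written as $t'+2r_1+Pr_2$, with $t'$ as above, $0\le r_1\le P/2$, and $r_2=\lfloor(t-t_0)/P\rfloor$. Taking these steps and applying Lemma~\ref{lem:relay}(a) once more, round $t$ is $A_t$-wrong for
\[
A_t=\frac{w\nu}{2}\Bigl(\frac{w^2}{8}\Bigr)^{P/2}2^{\lfloor(t-t_0)/P\rfloor},
\]
except with probability $3te^{-pm/32}$. Here $w$, $P$ and $n/m$ depend only on $f$. For small $c$ and large $n$, a union bound over $t\le e^{cn}$ proves the first claim. The bound without loss is Theorem~1 of~\cite{MDFU} with $\Phi=\Omega(1)$.
\qed
\end{proof}

\section{Estimation of Fluctuating Input Values}
\label{sec:dyn}

MDFU-LP is also meant to track changing inputs without restarts~\cite{MDFU}. In that use, $v_i$ in~\eqref{eq:node} is replaced by $v_i(t)$, and the target is the current average $\overline v(t)$. With fixed inputs, our proof allows the disturbance to die out after exponentially many rounds. Noise in the inputs keeps restarting it.

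\begin{theorem}\label{thm:dyn}
Let $f\in[f_0,1)$, and take a large enough network from Theorem~\ref{thm:main}. Let $v_i(t)=\hat v_i(t)\pm\nu$, where the $\hat v_i(t)$ are arbitrary fixed numbers, $\nu>0$, and the signs are uniform and independent of each other and of the losses. There are constants $c'>0$ and $t'_0$, depending only on $f$, such that the following holds for each round $t\ge t'_0$. With probability at least $1-e^{-c'n}$, at least $c'n$ nodes $i$ satisfy
\[
|e_i(t)-\overline v(t)|\ge c'\nu\exp\bigl(c'\min\{t,e^{c'n}\}\bigr).
\]
\end{theorem}

\begin{proof}
The inputs enter Lemmas~\ref{lem:group} and~\ref{lem:relay} only as additive terms. Both lemmas therefore hold for every fixed input sequence, with $\overline v(t)$ in place of $\overline v$. By averaging, Lemma~\ref{lem:relay} also holds for the random inputs.

Let $t'_0=t_0+P$, $r=\lfloor\min\{t-t_0,e^{pm/64}\}/P\rfloor\ge1$, and $t'=t-rP$. Condition on all deliveries and on the inputs before round $t'$. For each terminal $u$, the difference $e_u(t')-e_u(t'-1)$ is then a fixed number plus an independent $\pm\nu$. Its absolute value is at least $\nu$ with probability at least $1/2$. So round $t'$ is $\nu$-active, except with probability $e^{-m/16}$. Applying Lemma~\ref{lem:relay} $r$ times with the main channel, round $t$ is $2^r\nu$-wrong, except with a further probability $3re^{-pm/32}\le3e^{-pm/64}$.
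\qed
\end{proof}

\end{document}
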